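# The range of the penalty parameter in the Lagrange approach to the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized least squares estimator (PLSE) of the index in a single index model solves a Lagrange equation built from a cubic smoothing spline. It is known to be efficient if the penalty parameter satisfies $n^{-4/5}\lesssim\mu_n\ll n^{-1/2}$. We determine how far this range can be extended, for roots in a fixed neighborhood of the true index. We assume a positive continuous covariate density on a convex body, smooth conditional expectations, independent errors with all moments, and deterministic penalties with $n^{-2+\epsilon}\le\mu_n\to0$.

The PLSE is efficient if $n^{-4/3}\ll\mu_n\ll n^{-1/2}$. The lower condition is necessary, and so is the upper one unless an explicit bias vector vanishes. For $\mu_n\gg n^{-8/5}$ all roots share one expansion, which contains an additional normal term of order $n^{-1}\mu_n^{-3/8}$. For $\mu_n\ll n^{-8/5}$ this expansion fails and the number of roots tends to infinity. There are then roots which converge more slowly than the minimizer of the criterion, by a power of $n$ if $n^{8/5}\mu_n$ decreases polynomially.

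*Keywords:* single index model, natural cubic smoothing splines, Lagrange equation, undersmoothing.

## 1. Introduction

In the single index model one observes $n$ independent copies of $(X,Y)$, where
$$Y=\psi_0(\alpha_0^TX)+\varepsilon .$$
Here $X\in\mathbb R^d$, the link function $\psi_0$ is unknown, and $\alpha_0$ has Euclidean norm $|\alpha_0|=1$. For a unit vector $\alpha$, let $\hat\psi_{n,\alpha}$ be the natural cubic spline which attains
$$M_n(\alpha)=\min_g\Big[\frac1n\sum_{i=1}^n\{Y_i-g(\alpha^TX_i)\}^2+\mu_n\int g''(u)^2\,du\Big].\tag{1.1}$$
Groeneboom (2018) treats the constraint $|\alpha|=1$ with a Lagrange multiplier and defines the PLSE as a root of
$$L_n(\alpha)=(\mathbf I-\alpha\alpha^T)\,\frac1n\sum_{i=1}^nX_i\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}\,\hat\psi_{n,\alpha}'(\alpha^TX_i).\tag{1.2}$$

His Theorem 6.1 states that the PLSE is asymptotically normal, with the efficient covariance matrix if the errors are homoscedastic; see also Balabdaoui and Groeneboom (2020). The condition on the penalty is taken from Kuchibhotla and Patra (2020), who study the minimizer of (1.1). It reads
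$$\mu_n^{-1}=O_p(n^{4/5}),\qquad \mu_n=o_p(n^{-1/2}).\tag{1.3}$$
We know of no published result with a wider range. The first half of (1.3) keeps $\int(\hat\psi''_{n,\alpha})^2$ bounded, and the existing proofs depend on this. However, the simulations in Groeneboom (2018) mostly use the constant $0.1$ as penalty for the unnormalized sum of squares. This corresponds to $\mu_n=0.1/n$, which is far below the range (1.3), and the estimator still performs very well. So one would like to know where it breaks down.

We show, under the conditions of Section 3, that the exponent $4/5$ can be replaced by $4/3$ and by nothing larger. The reason is a term in (1.2) which is quadratic in the errors and has order
$$q_n=n^{-1}\mu_n^{-3/8}.$$
We find its limit distribution as a process in $\alpha$. This reveals a further transition at $\mu_n=n^{-8/5}$, below which solving the Lagrange equation is no longer equivalent to minimizing the criterion. We also compute the bias, which shows that the exponent $1/2$ cannot be improved in general.

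Several ingredients have a history. Rice (1986) found a smoothing bias of this kind in partial spline models. A quadratic term which overtakes the linear term is the basis of the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014), developed for an average derivative estimator that is available in closed form. We use the equivalent kernel of Silverman (1984). The integration by parts in (5.4) follows the idea of Lemma 6.1 in Groeneboom (2018). Monotonicity of $\psi_0$ is allowed but not needed.

## 2. An illustrative example

Let $\psi_0(u)=u^3$ and let $\varepsilon$ be standard normal and independent of $X$. Let $X$ be uniform on a centered ellipsoid, with covariance matrix $\Sigma$, and suppose that $\alpha_0$ is not an eigenvector of $\Sigma$. Then
$$\mathbb E(X\mid\alpha_0^TX=u)=u\,\Sigma\alpha_0/(\alpha_0^T\Sigma\alpha_0),$$
and the bias vector (3.2) below is a positive multiple of $(\mathbf I-\alpha_0\alpha_0^T)\Sigma\alpha_0\neq0$. For $\mu_n=n^{-s}$ our results give the following picture.

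| $s$ | Distance from $\alpha_0$ to the nearest root | Behavior of the roots near $\alpha_0$ |
|---|---|---|
| $0<s<1/2$ | $n^{-s}$ | the bias dominates |
| $s=1/2$ | $n^{-1/2}$ | normal, with nonzero mean |
| $1/2<s<4/3$ | $n^{-1/2}$ | normal and efficient |
| $s=4/3$ | $n^{-1/2}$ | normal, with a larger variance |
| $4/3<s<8/5$ | $n^{-1+3s/8}$ | normal, at a slower rate |
| $8/5\le s<2$ | $n^{-s/4}$ | their number diverges if $s>8/5$ |

The apparent recovery in the last line concerns only the root which happens to be nearest to $\alpha_0$. Take $s=16/9$ and ignore factors $n^{o(1)}$. The nearest root is at distance $n^{-4/9}$, and the minimizer of $M_n$ over the neighborhood is within $n^{-7/18}$. The farthest root in the neighborhood is at distance $n^{-1/3}$.

## 3. The asymptotic behavior of the PLSE

Let $I_\alpha$ be the support of $\alpha^TX$, and define for $u\in I_\alpha$
$$H_\alpha(u)=\mathbb E(X\mid\alpha^TX=u),\qquad\psi_\alpha(u)=\mathbb E\{\psi_0(\alpha_0^TX)\mid\alpha^TX=u\}.$$
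We write $I_0$ and $H_0$ if $\alpha=\alpha_0$, and $p$ for the density of $\alpha_0^TX$. We use the following conditions.

- **(C1)** $d\ge2$, and $X$ has a density which is continuous and strictly positive on a compact convex set with nonempty interior, and zero elsewhere.
- **(C2)** For unit vectors $\alpha$ near $\alpha_0$ and $u\in I_\alpha$, the maps $(\alpha,u)\mapsto H_\alpha(u)$ and $(\alpha,u)\mapsto\psi_\alpha(u)$ coincide with compactly supported functions on $\mathbb R^{d+1}$ which have Lipschitz first derivatives.
- **(C3)** $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2>0$ and finite moments of all orders.
- **(C4)** $\psi_0$ is not constant on $I_0$.
- **(C5)** $\mu_n$ is deterministic, $\mu_n\to0$, and $\mu_n\ge n^{-2+\epsilon}$ for some $\epsilon>0$.

**Remark 3.1.** Condition (C2) holds if the support is an ellipsoid and both the density and $\psi_0$ are infinitely differentiable. For the unit ball, the conditional expectations are ratios of integrals of smooth functions of $u\alpha+rz$ over $\{z\perp\alpha:|z|\le1\}$, with $r^2=1-u^2$. These integrals are even in $r$, and hence smooth in $r^2$. Conditions (C2) and (C3) ask for more smoothness and more independence than Kuchibhotla and Patra (2020) require.

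Put $\phi(x)=\psi_0'(\alpha_0^Tx)\{x-H_0(\alpha_0^Tx)\}$, and define
$$A=\mathbb E\,\phi(X)\phi(X)^T,\qquad\xi_n=n^{-1/2}\sum_{i=1}^n\varepsilon_i\phi(X_i),\tag{3.1}$$
$$\beta=(\mathbf I-\alpha_0\alpha_0^T)\int_{I_0}\big\{\tfrac32H_0'\,(\psi_0'')^2+H_0''\,\psi_0'\psi_0''\big\}\,du,\tag{3.2}$$
$$\Gamma=\frac{\sqrt2}{16}\,\sigma^4\int_{I_0}p(u)^{3/4}\,\mathrm{Cov}(X\mid\alpha_0^TX=u)\,du.\tag{3.3}$$
The matrices $A$ and $\Gamma$ both have range $\alpha_0^\perp$. The efficient covariance matrix is $\sigma^2A^-$, where $A^-$ is the Moore–Penrose inverse.

Let $\mathcal N=\{\alpha:|\alpha|=1,\ |\alpha-\alpha_0|\le\delta_0\}$, where $\delta_0>0$ is a sufficiently small constant, depending only on the distribution of $(X,Y)$. Let $\mathcal Z_n$ be the set of roots of $L_n$ in $\mathcal N$.

**Theorem 3.1.** *Let (C1)–(C5) hold. With probability tending to one, $\mathcal Z_n$ is nonempty and contains every minimizer of $M_n$ over $\mathcal N$. If $n^{8/5}\mu_n\to\infty$, then, uniformly in $\hat\alpha_n\in\mathcal Z_n$,*
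$$\hat\alpha_n-\alpha_0=A^-\big\{n^{-1/2}\xi_n+\mu_n\beta+q_n\zeta_n\big\}+o_p\big(n^{-1/2}+\mu_n+q_n\big).\tag{3.4}$$
*Here $\zeta_n$ does not depend on the root, and $(\xi_n,\zeta_n)$ converges in distribution to a pair of independent $N(0,\sigma^2A)$ and $N(0,\Gamma)$ vectors.*

**Theorem 3.2.** *Let (C1)–(C5) hold, let $\mu_n=O(n^{-8/5})$, and let $\gamma>0$.*

1. *The distance $d_n$ from $\alpha_0$ to $\mathcal Z_n$ has exact order $\mu_n^{1/4}$: both $d_n/\mu_n^{1/4}$ and its reciprocal are $O_p(1)$.*
2. *All points of $\mathcal Z_n$ are within $O_p(n^\gamma q_n)$ of $\alpha_0$. All minimizers of $M_n$ over $\mathcal N$ are within $O_p(n^{\gamma-1/2}\mu_n^{-1/16})$ of $\alpha_0$.*
3. *Suppose that $\mu_n=o(n^{-8/5})$, and let $\alpha_n$ be any deterministic unit vectors with $|\alpha_n-\alpha_0|=o(q_n)$. For every fixed $k$, there are $k$ distinct roots within $O_p(\mu_n^{1/4})$ of $\alpha_n$, all of them local minimizers of $M_n$.*

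Part 1 shows that (3.4) fails if $\mu_n=o(n^{-8/5})$, since then $\mu_n^{1/4}=o(q_n)$. Note also that $n^{-1/2}\mu_n^{-1/16}$ is the geometric mean of $\mu_n^{1/4}$ and $q_n$.

**Corollary 3.1.** *Let (C1)–(C5) hold, let $\beta\ne0$, and let $\hat\alpha_n$ be any measurable choice from $\mathcal Z_n$. Then*
$$\sqrt n(\hat\alpha_n-\alpha_0)\to_dN(0,\sigma^2A^-)\quad\Longleftrightarrow\quad n^{4/3}\mu_n\to\infty\ \text{ and }\ n^{1/2}\mu_n\to0 .$$
*Moreover, $\hat\alpha_n$ is $\sqrt n$ consistent if and only if $\liminf n^{4/3}\mu_n>0$ and $\limsup n^{1/2}\mu_n<\infty$. If $n^{4/3}\mu_n\to c\in(0,\infty)$, then*
$$\sqrt n(\hat\alpha_n-\alpha_0)\to_dN\big(0,\ \sigma^2A^-+c^{-3/4}A^-\Gamma A^-\big).$$
*The assumption $\beta\neq0$ is needed only for the necessity of the conditions on $n^{1/2}\mu_n$.*

The proofs rest on splitting $X$ in (1.2) into $H_\alpha(\alpha^TX)$ and a conditionally centered remainder. An exact identity shows that the first part contributes only the bias. The second part contains the efficient score and a quadratic form in the errors. We work with moments of linear and quadratic forms, so that no bound on $\int(\hat\psi_{n,\alpha}'')^2$ of order one is needed.

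From now on we write $\mu=\mu_n$ and $h=\mu^{1/4}$, so that $q_n=n^{-1}h^{-3/2}$. By (C5),
$$\nu_n:=(nh^2)^{-1/2}\le n^{-\epsilon/4}.$$
The letters $c,C$ denote positive constants which do not depend on $n$ or $\alpha$, and $n$ is always sufficiently large.

## 4. The smoothing spline for fixed $\alpha$

Fix $\alpha$ and put $U_i=\alpha^TX_i$. Let $\mathcal H$ be the Hilbert space of functions $g$ on $\mathbb R$ with $g''\in L_2(\mathbb R)$, normed by
$$\|g\|^2=\frac1n\sum_ig(U_i)^2+\mu\int (g'')^2 .$$
The spline $f_y$ fitted to $y\in\mathbb R^n$ is characterized by
$$\langle f_y,g\rangle=\frac1n\sum_iy_i\,g(U_i),\qquad g\in\mathcal H.\tag{4.1}$$
In particular, if $y_i=g(U_i)$ for some $g\in\mathcal H$, then $v=f_y-g$ satisfies
$$\|v\|^2=-\mu\int g''v'',\qquad\text{and hence}\qquad\|v\|^2\le\mu\int(g'')^2.\tag{4.2}$$

Define $E_0,E_1:\mathcal H\to\mathbb R^n$ by $E_0g=n^{-1/2}(g(U_i))_i$ and $E_1g=n^{-1/2}(g'(U_i))_i$. The values and the derivatives of $f_y$ at the $U_i$ are $Sy$ and $Dy$, where
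$$S=E_0E_0^*,\qquad D=E_1E_0^* .$$
We have $0\le S\le\mathbf I$, $\|f_y\|^2=y^TSy/n$, and $M_n(\alpha)=Y^T(\mathbf I-S)Y/n$, with $Y$ the vector of responses. The operator $E_0$ is continuously differentiable in $\alpha$. So $M_n$ is continuously differentiable, and by the envelope theorem its gradient on the sphere is $-2L_n$.

Let $\kappa_i=n^{-1}\sup_{\|g\|\le1}g'(U_i)^2$. Since $\|E_0\|_{op}\le1$ and $S_{ii}=n^{-1}\sup_{\|g\|\le1}g(U_i)^2$, we have
$$\sum_jS_{ij}^2\le S_{ii},\qquad\sum_jD_{ij}^2\le\kappa_i,\qquad D_{ii}^2\le\kappa_iS_{ii}.\tag{4.3}$$

Let $P_\alpha$ be the distribution of $\alpha^TX$, let $P_{n,\alpha}$ be its empirical version, and put $\ell_n=(\log n)^2/n$. Let $\Omega_\alpha$ be the event that
$$|P_{n,\alpha}(J)-P_\alpha(J)|\le(\log n)^{-1/4}\max\{P_\alpha(J),\ell_n\}\quad\text{for all intervals }J.$$
This event depends only on $U_1,\dots,U_n$. By the relative Vapnik–Chervonenkis inequalities for slabs (Boucheron, Bousquet and Lugosi, 2005, Section 5.1), with probability tending to one the left-hand side is at most $C\{(P_\alpha(J)\log n/n)^{1/2}+\log n/n\}$ for all $\alpha$ and $J$. So $\Omega=\bigcap_\alpha\Omega_\alpha$ has probability tending to one.

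The density of $\alpha^TX$ usually vanishes at the ends of $I_\alpha$, where the spline may come close to interpolating the data. The next lemma therefore needs no lower bound on this density, except in its last part.

**Lemma 4.1.** *On $\Omega_\alpha$ the following hold for all $g\in\mathcal H$.*

*(a) $\int(g')^2\,d(P_{n,\alpha}+P_\alpha)\le Ch^{-2}\|g\|^2$, and $\mu\sup_{I_\alpha}(g')^2\le C\|g\|^2$.*

*(b) $\max_i\kappa_i\le C/(n\mu)$, and $\sum_{U_i\in J}\kappa_i\le Ch^{-3}(|J|+h)$ for every interval $J$.*

*(c) $\operatorname{tr}S\le C(\log n)^2/h$, and $\sum_i\kappa_iS_{ii}\le C(\log n)^2/(n\mu)$.*

*(d) If $I'$ is a compact interval in the interior of $I_0$ and $\alpha$ is close enough to $\alpha_0$, then $\sup_{I'}\{g^2+h^2(g')^2\}\le C_{I'}h^{-1}\|g\|^2$.*

*In particular, $\|D\|_{op}\le C/h$, and the Frobenius norm satisfies $\|D\|_F\le Ch^{-3/2}$.*

*Proof.* By (C1) and Brunn's theorem, the density of $P_\alpha$ is bounded, and is comparable to the $(d-1)$th power of a concave function on $I_\alpha$. A nonnegative concave function on an interval $J$ is at least its maximum times $\mathrm{dist}(\cdot,\partial J)/|J|$. Hence, for intervals $J'\subset J\subset I_\alpha$,
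$$c\,(|J'|/|J|)^d\le P_\alpha(J')/P_\alpha(J)\le C\,|J'|/|J|.\tag{4.4}$$

Put $\omega(J)=P_\alpha(J)\min\{|J|^3/\mu,\ 1/\ell_n\}$. Starting with $I_\alpha$, bisect every interval whose two halves both have $\omega\ge1$. By (4.4), this ends in a partition into cells with $1\le\omega(J)\le C$. Every cell satisfies
$$|J|\ge ch,\qquad P_\alpha(J)\,|J|\le Ch^2.\tag{4.5}$$
The first bound follows from $\mu\le P_\alpha(J)|J|^3\le C|J|^4$. For the second, either $P_\alpha(J)\le C\ell_n\le Ch^2$, or $\{P_\alpha(J)|J|\}^2\le CP_\alpha(J)|J|^3\le C\mu$.

Let $l$ be a nonzero affine function on a cell $J$. For $c\le1/2$, the set where $|l|\le c\sup_J|l|$ is an interval of length at most $4c|J|$. If $c$ is small, then by (4.4) and the definition of $\Omega_\alpha$ it contains at most half of the observations in $J$. Thus
$$P_\alpha(J)\sup_Jl^2\le Cn^{-1}\sum_{U_i\in J}l(U_i)^2.$$
Take for $l$ a tangent of $g$ at a point of $J$. On $J$, both $(g-l)^2$ and $|J|^2(g'-l')^2$ are at most $|J|^3\int_J(g'')^2$. Since $1/P_\alpha(J)\le|J|^3/\mu$, we obtain
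$$\sup_J\{g^2+|J|^2(g')^2\}\le\frac{C|J|^3}{\mu}\Big\{\frac1n\sum_{U_i\in J}g(U_i)^2+\mu\int_J(g'')^2\Big\}.\tag{4.6}$$

Part (a) follows from (4.5) and (4.6) by summing over the cells. For $U_i\in J$, (4.6) gives $\kappa_i\le C|J|/(n\mu)$ and $S_{ii}\le\min\{1,C|J|^3/(n\mu)\}$. Hence each cell has
$$\sum_{U_i\in J}\kappa_i\le Ch^{-2},\qquad\sum_{U_i\in J}S_{ii}\le C(\log n)^2\omega(J)\le C(\log n)^2.$$
As the cells have length at least $ch$, this gives (b) and (c). Finally, the density of $P_\alpha$ is bounded below near $I'$. By (4.5), the cells which meet $I'$ then have length at most $C_{I'}h$, which gives (d). ∎

**Lemma 4.2.** *Let $|\tilde\alpha-\alpha|=\tau h$ with $\tau\le1$, and let $\tilde S,\tilde D$ belong to $\tilde\alpha$. On $\Omega$,*
$$\|\tilde S-S\|_{op}\le C\tau,\qquad\|\tilde D-D\|_F\le C\tau^{1/2}h^{-3/2}.$$

*Proof.* We take norms and adjoints in the inner product belonging to $\alpha$. By Taylor's formula,
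$$\{g(\tilde U_i)-g(U_i)\}^2\le C\tau^2h^2g'(U_i)^2+C\tau^3h^3\int_{|u-U_i|\le Ch}(g'')^2 .$$
An interval of length $O(h)$ has empirical mass $O(h)$. So Lemma 4.1(a) gives $\|\tilde E_0-E_0\|_{op}\le C\tau$. Interchanging $\alpha$ and $\tilde\alpha$ shows that the two norms on $\mathcal H$ are uniformly equivalent. Therefore the operator $G=\mathbf I+\tilde E_0^*\tilde E_0-E_0^*E_0$, which represents the second inner product, satisfies $\|G^{-1}\|_{op}\le C$ and $\|G^{-1}-\mathbf I\|_{op}\le C\tau$.

Since $\tilde S=\tilde E_0G^{-1}\tilde E_0^*$, the first claim follows. For the second, write
$$\tilde D-D=(\tilde E_1-E_1)G^{-1}\tilde E_0^*+E_1(G^{-1}\tilde E_0^*-E_0^*).$$
We have $\|E_1\|_F^2=\sum_i\kappa_i\le Ch^{-3}$. Also $\{g'(\tilde U_i)-g'(U_i)\}^2\le C\tau h\int(g'')^2$, so that $\|\tilde E_1-E_1\|_F^2\le C\tau h^{-3}$. ∎

## 5. The asymptotic form of the Lagrange equation

For $\alpha\in\mathcal N$, put $\delta=\alpha-\alpha_0$ and $Z_i=X_i-H_\alpha(U_i)$. The quadratic term is
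$$Q_n(\alpha)=\frac1n\sum_{i\ne j}Z_i\,D_{ij}\,\varepsilon_i\varepsilon_j .$$

**Lemma 5.1.** *Under (C1)–(C3) and (C5), uniformly in $\alpha\in\mathcal N$,*
$$\big|L_n(\alpha)+A\delta-\mu\beta-n^{-1/2}\xi_n-Q_n(\alpha)\big|\le C|\delta|^2+o_p(1)\,\big(|\delta|+\mu+n^{-1/2}\big).\tag{5.1}$$

We use two tools. First, let $(x_i,y_i)$ be independent pairs of centered variables whose moments of each order are uniformly bounded. For deterministic coefficients, and with $\|\cdot\|_k$ the $L_k$ norm,
$$\Big\|\sum_ib_ix_i\Big\|_k\le C_k|b|,\qquad\Big\|\sum_{i,j}B_{ij}x_iy_j\Big\|_k\le C_k\Big(\|B\|_F+\sum_i|B_{ii}|\Big).\tag{5.2}$$
These bounds follow from Burkholder's inequality, applied separately to the sums over $i<j$ and $i>j$.

Second, write $R\prec s$ if $\|R(\alpha)1_{\Omega_\alpha}\|_k\le C_k(\log n)^Cs(\alpha)$ for all $k$ and all $\alpha\in\mathcal N$. For the expressions $R$ and bounds $s$ occurring below, this implies
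$$\sup_{\alpha\in\mathcal N}\frac{|R(\alpha)|}{s(\alpha)+n^{-2}}=O_p(n^\gamma)\qquad\text{for every }\gamma>0.\tag{5.3}$$
Indeed, on $\Omega\cap\{\max_i|\varepsilon_i|\le n\}$, Lemma 4.2 and (C2) show that they change by at most $n^C|\tilde\alpha-\alpha|^{1/2}$ when $\alpha$ is replaced by $\tilde\alpha$. It therefore suffices to consider a net with polynomially many points, on which we apply Markov's inequality with large $k$.

*Proof of Lemma 5.1.* We extend $\psi_0$ linearly outside $I_0$, and write $f=\hat\psi_{n,\alpha}$. We substitute $X_i=H_\alpha(U_i)+Z_i$ in (1.2).

*The part containing $H_\alpha$.* The components of $H_\alpha f'$ belong to $\mathcal H$. Apply (4.1) to them, and integrate $H_\alpha f''f'''$ by parts, using that $f''$ vanishes at the ends of $I_\alpha$ and outside it. This gives
$$\frac1n\sum_i\{Y_i-f(U_i)\}H_\alpha(U_i)f'(U_i)=\mu\int f''(H_\alpha f')''=T_\alpha(f),\tag{5.4}$$
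where
$$T_\alpha(g)=\mu\int_{I_\alpha}\big\{\tfrac32H_\alpha'\,(g'')^2+H_\alpha''\,g'g''\big\}\,du .$$
By Lemma 4.1(a), $|T_\alpha(g)|\le C\|g\|^2$, and
$$|T_\alpha(f)-T_\alpha(\psi_0)|\le C\big(\mu^{1/2}\|f-\psi_0\|+\|f-\psi_0\|^2\big).$$
Let $v$ be as in (4.2), with $g=\psi_0$. Since $Y_i=\psi_0(U_i)+O(|\delta|)+\varepsilon_i$, we have
$$\|f-\psi_0\|\le\|v\|+C|\delta|+\|f_\varepsilon\|.$$
Here $\|v\|^2\le C\mu$. Also $\|f_\varepsilon\|^2=\varepsilon^TS\varepsilon/n\prec(nh)^{-1}=\nu_nn^{-1/2}$, which is uniformly $o_p(n^{-1/2})$ by (5.3).

If $|\delta|>\mu^{1/2}$, all terms of order $\mu$ are $o(|\delta|)$. Suppose that $|\delta|\le\mu^{1/2}$, and let $\chi$ be smooth with compact support in the interior of $I_0$. By (4.2) and Lemma 4.1(a),
$$\|v\|^2/\mu\le C\|\psi_0''-\chi\|_{L_2(\mathbb R)}+\Big|\int\chi'v'\Big|\le C\|\psi_0''-\chi\|_{L_2(\mathbb R)}+C_\chi h .$$
So $\|v\|^2=o(\mu)$. Moreover, as $\alpha\to\alpha_0$, we have $H_\alpha'\to H_0'$ uniformly, and the bounded functions $H_\alpha''$ converge weakly to $H_0''$. Hence $(\mathbf I-\alpha\alpha^T)T_\alpha(\psi_0)=\mu\beta+o(\mu)$. In both cases, $(\mathbf I-\alpha\alpha^T)T_\alpha(f)-\mu\beta$ is bounded by the right-hand side of (5.1).

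*The part containing $Z_i$.* Since $\alpha^TZ_i=0$, the projection has no effect on this part. Write $Y=\psi+e$, where
$$\psi_i=\psi_\alpha(U_i),\qquad e_i=\eta_i+\varepsilon_i,\qquad\eta_i=\psi_0(\alpha_0^TX_i)-\psi_\alpha(U_i).$$
Expanding $\psi_0(U_i-\delta^TX_i)$ and subtracting its conditional expectation gives
$$\eta_i=-\phi(X_i)^T\delta+O(|\delta|^2).\tag{5.5}$$
Given $U=(U_i)_i$, the triples $(Z_i,\eta_i,\varepsilon_i)$ are independent and centered.

Put $a=(\mathbf I-S)\psi$ and $w=D\psi$. These vectors depend only on $U$. By (4.2) and Lemma 4.1(a),
$$|a|^2\le Cn\mu,\qquad\max_i|w_i|\le C,\qquad\sum_i\{w_i-\psi_\alpha'(U_i)\}^2\le Cnh^2.$$
Fix a coordinate, let $z_i$ and $\phi_i$ be this coordinate of $Z_i$ and $\phi(X_i)$, and let $\mathsf Z=\mathrm{diag}(z_i)$. We have to expand $n^{-1}$ times
$$\{a+(\mathbf I-S)e\}^T\,\mathsf Z\,(w+De).$$

(i) By (5.2), conditionally on $U$, together with (4.3) and Lemma 4.1,
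$$a^T\mathsf Zw\prec n^{1/2}h^2,\qquad e^TS\mathsf Zw\prec h^{-1},\qquad a^T\mathsf ZDe\prec h^{-1/2}.$$
For the last bound we used $\sum_ia_i^2\kappa_i\le C$ and $\sum_i|a_iD_{ii}|\le C(\operatorname{tr}S)^{1/2}$.

(ii) The vector $(z_iw_i-\phi_i)_i$ depends only on the covariates and has norm at most $Cn^{1/2}(h+|\delta|)$. So
$$e^T\mathsf Zw=\sum_i(\eta_i+\varepsilon_i)\phi_i+O\{n|\delta|(h+|\delta|)\}+R,\qquad R\prec n^{1/2}(h+|\delta|).$$
By (5.5) and the law of large numbers, the sum produces the terms $-A\delta+n^{-1/2}\xi_n$.

(iii) It remains to treat $e^T(\mathbf I-S)\mathsf ZDe$. Given the covariates, the two terms containing both $\eta$ and $\varepsilon$ are linear in $\varepsilon$. They are $\prec n^{1/2}|\delta|/h$, because $\|D\|_{op}\le C/h$.

For the terms containing $\eta$ twice, the Cauchy–Schwarz inequality and the bounds on $\|S\|_F$ and $\|D\|_F$ give
$$|(S\eta)^T\mathsf ZD\eta|\le C|S\eta|\,|D\eta|\prec|\delta|^2h^{-2}.$$
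In $\eta^T\mathsf ZD\eta$ we split $\eta_iz_i$ into its conditional mean and a centered variable. Since $\sum_i|D_{ii}|\le(\sum_i\kappa_i\operatorname{tr}S)^{1/2}\le Ch^{-2}\log n$, (5.2) gives
$$\eta^T\mathsf ZD\eta\prec|\delta|^2\big(n^{1/2}h^{-1}+h^{-2}\big).$$

Finally,
$$\varepsilon^T(\mathbf I-S)\mathsf ZD\varepsilon=\sum_{i\ne j}z_iD_{ij}\varepsilon_i\varepsilon_j+\sum_iz_i\big\{D_{ii}\varepsilon_i^2-(S\varepsilon)_i(D\varepsilon)_i\big\}.$$
The first sum produces $Q_n$. By (4.3), the conditional $L_k$ norm of the expression in braces is at most $C_k(\kappa_iS_{ii})^{1/2}$. The $z_i$ are independent and centered given $(U,\varepsilon)$. So Lemma 4.1(c) shows that the second sum is $\prec(n\mu)^{-1/2}\le h^{-1}$.

After division by $n$, all terms estimated with $\prec$ are
$$\prec\nu_n\big(|\delta|+n^{-1/2}\big)+hn^{-1/2}.$$
Now $\nu_n\le n^{-\epsilon/4}$ and $hn^{-1/2}\le n^{-1/8}(\mu+n^{-1/2})$. An application of (5.3) with small $\gamma$ completes the proof. ∎

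## 6. The limit of the quadratic term

Silverman's kernel
$$K(x)=\tfrac12e^{-|x|/\sqrt2}\sin\big(|x|/\sqrt2+\pi/4\big)$$
is the fundamental solution of the operator $1+d^4/dx^4$. We have $K'(x)=-\frac12e^{-|x|/\sqrt2}\sin(x/\sqrt2)$, and hence $\int(K')^2=\sqrt2/16$.

Let $V_u$ be the difference of two independent vectors with the distribution of $X$ given $\alpha_0^TX=u$. Let $W$ be the centered stationary Gaussian field on $\alpha_0^\perp$ with covariance function
$$\rho(t)=\frac{\sigma^4}2\int_{I_0}p(u)^{1/4}\,\mathbb E\,(K*K)\big(p(u)^{1/4}t^TV_u\big)\,du.$$
The function $K*K$ has Fourier transform $(1+\lambda^4)^{-2}$. So $\rho$ is positive definite and six times continuously differentiable, and $W$ has continuously differentiable paths. With $\Lambda(x)=\int K'(y)K'(y+x)\,dy=-(K*K)''(x)$,
$$\mathbb E\,\nabla W(t)\nabla W(s)^T=\frac{\sigma^4}2\int_{I_0}p(u)^{3/4}\,\mathbb E\Big[V_uV_u^T\,\Lambda\big(p(u)^{1/4}(t-s)^TV_u\big)\Big]du.\tag{6.1}$$
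For $t=s$ this equals $\Gamma$. For $\theta\perp\alpha_0$ we write $\alpha(\theta)=(\alpha_0+\theta)/|\alpha_0+\theta|$.

**Lemma 6.1.** *Let (C1)–(C3) and (C5) hold. For every $\gamma>0$,*
$$\sup_{\alpha\in\mathcal N}\frac{|Q_n(\alpha)|}{(1+|\delta|/h)^\gamma}=O_p(q_n).\tag{6.2}$$
*Let $\theta_n\to0$ be deterministic vectors in $\alpha_0^\perp$. Then the process $t\mapsto q_n^{-1}Q_n(\alpha(\theta_n+ht))$ converges in distribution to $\nabla W$, in the topology of uniform convergence on compact sets. The convergence is joint with that of $\xi_n$ to an independent $N(0,\sigma^2A)$ vector.*

*Proof.* We condition on the covariates and work on $\Omega$.

*Tightness.* By (5.2), (C2) and Lemmas 4.1 and 4.2, for $|\tilde\alpha-\alpha|\le h$,
$$\|Q_n(\alpha)\|_k\le C_kq_n,\qquad\|Q_n(\tilde\alpha)-Q_n(\alpha)\|_k\le C_kq_n(|\tilde\alpha-\alpha|/h)^{1/2}.$$
Kolmogorov's criterion gives tightness. It also shows that the supremum of $|Q_n|$ over any ball of radius $h$ has $L_k$ norm at most $C_kq_n$. Cover $\mathcal N$ by such balls. The $k$th moment of the left-hand side of (6.2) is then at most
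$$C_kq_n^k\sum_{j\in\mathbb Z^{d-1}}(1+|j|)^{-\gamma k},$$
and the series converges for large $k$.

*The equivalent kernel.* Let $\alpha\to\alpha_0$, and let $I'$ be a compact interval in the interior of $I_0$. Constants may now depend on $I'$, except in (6.3). Let $r_u\in\mathcal H$ represent the functional $g\mapsto g'(u)$, so that $D_{ij}=r_{U_i}(U_j)/n$. For $u\in I'$ define
$$\bar r_u(x)=h^{-2}p(u)^{-1/2}K'\big(p(u)^{1/4}(u-x)/h\big).$$
The differential equation for $K$ gives $p(u)\int\bar r_ug+\mu\int\bar r_u''g''=g'(u)$ for all $g\in\mathcal H$. Let $F_n$ be the distribution function of $P_{n,\alpha}$, and put
$$\Delta(x)=F_n(x)-F_n(u)-p(u)(x-u).$$
Then
$$\langle\bar r_u-r_u,g\rangle=\int\bar r_ug\,d\Delta=-\int(\bar r_ug)'\Delta\,dx.$$

Suppose that $\|g\|\le1$. Lemma 4.1(d) and Taylor's formula give $(|g|+h|g'|)(u+hy)\le Ch^{-1/2}(1+|y|)^2$. Therefore
$$|(\bar r_ug)'(u+hy)|\le Ch^{-7/2}e^{-c|y|}.$$
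On $\Omega$ we have $|\Delta(u+hy)|\le Ch(1+|y|)$. By (C1), the density of $\alpha^TX$ is jointly continuous in $\alpha$ and its argument at interior points. So $\Delta(u+hy)=o(h)$, uniformly for $u\in I'$ and bounded $y$. It follows that
$$\sup_{u\in I'}\|\bar r_u-r_u\|=o(h^{-3/2}).$$

Put $\bar D_{ij}=1_{I'}(U_i)\,\bar r_{U_i}(U_j)/n$. A row of $D-\bar D$ with $U_i\in I'$ has squared norm at most $n^{-1}\|\bar r_{U_i}-r_{U_i}\|^2$. For the other rows we use (4.3) and Lemma 4.1(b). This gives
$$h^3\|D-\bar D\|_F^2\le C|I_0\setminus I'|+o(1).\tag{6.3}$$
By (5.2), we may thus replace $D$ by $\bar D$ in the finite-dimensional distributions, provided that we let $I'$ increase to $I_0$ afterwards.

*The covariances.* After this replacement, $q_n^{-1}Q_n(\alpha(\theta_n+ht))$ becomes $n^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_j\Phi_t(X_i,X_j)$. Here, with $\alpha=\alpha(\theta_n+ht)$ and $u=\alpha^Tx$,
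$$\Phi_t(x,x')=h^{-1/2}1_{I'}(u)\,p(u)^{-1/2}K'\big(p(u)^{1/4}\alpha^T(x-x')/h\big)\{x-H_\alpha(u)\}.$$
Put $\alpha_n=\alpha(\theta_n)$. Then $\{\alpha(\theta_n+ht)-\alpha_n\}/h\to t$, and for bounded $t$
$$|\Phi_t(x,x')|\le Ch^{-1/2}\exp\{-c|\alpha_n^T(x-x')|/h\}.\tag{6.4}$$
The conditional covariance of the values at $t$ and $s$ is a U-statistic in the covariates. By (6.4), its variance is $O(n^{-1}+n^{-2}h^{-1})$. Its mean is $1-n^{-1}$ times
$$\sigma^4\,\mathbb E\,\Phi_t(X_1,X_2)\{\Phi_s(X_1,X_2)+\Phi_s(X_2,X_1)\}^T.$$
Condition on $\alpha_n^TX_1=u$ and $\alpha_n^TX_2=u-hy$. By (C1), the conditional distributions converge weakly to that of $X$ given $\alpha_0^TX=u$. Since $K'$ is odd, dominated convergence and integration over $y$ give the limit
$$\sigma^4\int_{I'}p(u)^{3/4}\,\mathbb E\Big[\{X_1-H_0(u)\}V_u^T\,\Lambda\big(p(u)^{1/4}(t-s)^TV_u\big)\Big]du,$$
where now $X_1,X_2$ have this conditional distribution and $V_u=X_1-X_2$. Symmetrizing in $X_1$ and $X_2$ gives (6.1), with $I'$ in place of $I_0$.

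*Normality.* A linear combination of finitely many of these values and of $\xi_n$ has the form $b^T\varepsilon+\varepsilon^TB\varepsilon$. Here $\max_i|b_i|\le Cn^{-1/2}$, and $B$ is symmetric with zero diagonal. By (6.4),
$$\max_i\sum_j|B_{ij}|\le Ch^{1/2},\qquad\max_i\sum_jB_{ij}^2\le C/n.$$
The expression is affine in each $\varepsilon_i$, with a coefficient of $L_3$ norm $O(n^{-1/2})$. Replace the $\varepsilon_i$ one at a time by $N(0,\sigma^2)$ variables, as in Lindeberg's method. The expectation of a smooth test function then changes by $O(n^{-1/2})$ in total.

For normal errors we diagonalize $B$. Since $\operatorname{tr}B=0$ and $\|B\|_{op}\to0$, the characteristic function at $\lambda$ is
$$\exp\{-\tfrac12\lambda^2(\sigma^2|b|^2+2\sigma^4\|B\|_F^2)\}+o(1).$$
This proves joint normality and the asserted independence. ∎

## 7. The roots of the Lagrange equation

Put $\zeta_n=Q_n(\alpha_0)/q_n$. By Lemma 6.1, $(\xi_n,\zeta_n)$ has the limit stated in Theorem 3.1, and
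$$\sup_{|\delta|\le\tau_nh}|Q_n(\alpha)-q_n\zeta_n|=o_p(q_n)\qquad\text{whenever }\tau_n\to0.\tag{7.1}$$
Since $\alpha_0^T\delta=-|\delta|^2/2$, we have $\delta^TA\delta\ge c|\delta|^2$ on $\mathcal N$. We take $\delta_0$ so small that the term $C|\delta|^2$ in (5.1) is a small fraction of $c|\delta|$. Then (5.1) and (6.2) give, uniformly over $\mathcal Z_n$ and for every $\gamma>0$,
$$|\delta|\le O_p(\mu+n^{-1/2})+O_p(q_n)\,(1+|\delta|/h)^\gamma.\tag{7.2}$$

We also have a lower bound. Suppose that $n^{4/3}\mu\to0$, so that $\mu+n^{-1/2}=o(q_n)$, and let $s_n=o(\min\{q_n,h\})$. By (5.1) and (7.1), $L_n(\alpha)/q_n=\zeta_n+o_p(1)$ uniformly for $|\delta|\le s_n$. The limit of $\zeta_n$ has no mass at zero. Hence
$$\mathbb P\{\mathcal Z_n\text{ contains a point within }s_n\text{ of }\alpha_0\}\to0.\tag{7.3}$$

*Proof of Theorem 3.1.* We have $q_n\le n^{-1/4}$ and $h\ge n^{-1/2}$, so (6.2) gives $\sup_{\mathcal N}|Q_n|=o_p(1)$. By (5.1), with probability tending to one, $\delta^TL_n(\alpha)<0$ on the whole boundary of $\mathcal N$. The derivative of $M_n$ along the inward tangent vector $\alpha_0-(\alpha^T\alpha_0)\alpha$ equals $2\delta^TL_n(\alpha)$. So every minimizer of $M_n$ over $\mathcal N$ is an interior point, and therefore a root.

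If $n^{8/5}\mu\to\infty$, then $n^{-1/2}+\mu+q_n=o(h)$. From (7.2) with $\gamma=1$, all roots satisfy
$$|\delta|=O_p(n^{-1/2}+\mu+q_n)=o_p(h).$$
By (7.1), we may then replace $Q_n(\alpha)$ in (5.1) by $q_n\zeta_n$. Multiplying by $A^-$ and using $A^-A\delta=\delta+O(|\delta|^2)$ gives (3.4). ∎

*Proof of Corollary 3.1.* By passing to subsequences, we may assume that $n^{4/3}\mu$ and $n^{1/2}\mu$ converge in $[0,\infty]$. If $n^{4/3}\mu\to0$, apply (7.3) with $s_n$ an arbitrary multiple of $n^{-1/2}$. It shows that $\sqrt n|\hat\alpha_n-\alpha_0|\to\infty$ in probability.

In all other cases (3.4) applies, with $\sqrt n\,q_n=(n^{4/3}\mu)^{-3/8}$. The assertions follow because $A^-\Gamma A^-\ne0$, and because $\beta\ne0$ implies $A^-\beta\ne0$. ∎

*Proof of Theorem 3.2.* We now have $h=O(q_n)$, and $\mu+n^{-1/2}=o(q_n)$.

*Part 3.* Write $\alpha_n=\alpha(\theta_n)$. Both $|\theta_n|$ and $h$ are $o(q_n)$. So Lemmas 5.1 and 6.1 show that $q_n^{-1}L_n(\alpha(\theta_n+ht))$ converges in distribution to $\nabla W(t)$, uniformly on compact sets. The gradient of $M_n$ is $-2L_n$, and integration gives, in the same sense,
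$$\frac{M_n(\alpha_n)-M_n(\alpha(\theta_n+ht))}{2hq_n}\to_dW(t)-W(0).\tag{7.4}$$

The vector $V_u$ has a density on $\alpha_0^\perp$, so $\rho(t)\to0$ as $|t|\to\infty$. Choose $r$ such that $\rho(t)\le\rho(0)/2$ for $|t|=r$. The field $W(t)-W(0)\rho(t)/\rho(0)$ is independent of $W(0)$. Therefore the event
$$W(0)>\max_{|t|=r}W(t)$$
has positive probability.

Consider the disjoint balls of radius $r$ centered at $3jr\,t_0$, $j=1,2,\dots$, where $t_0$ is a unit vector in $\alpha_0^\perp$. A stationary Gaussian field whose covariance tends to zero is mixing. By the ergodic theorem, almost surely infinitely many of these balls have the property that $W$ is strictly larger at the center than anywhere on the boundary. So the probability that at least $k$ of the first $m$ balls have this property tends to one as $m\to\infty$.

This last event is open for uniform convergence on compact sets. By (7.4) and the portmanteau theorem, the lower limit of its probability for the rescaled criterion is at least as large. Each such ball contains a local minimizer of $M_n$ in its interior, which proves part 3.

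*Part 1.* The lower bound is (7.3). For the upper bound we may assume that $q_n/h$ either stays bounded or tends to infinity. In the first case we use (7.2) with $\gamma=1/2$ and the existence of a root. In the second case we use part 3 with $\alpha_n=\alpha_0$.

*Part 2.* The bound for all roots follows from (7.2), since $h\ge n^{-1/2}$.

For the minimizers, let $M_n^0(\alpha)=\varepsilon^T(\mathbf I-S)\varepsilon/n$ be the criterion for pure noise, and let $L_n^0$ be the corresponding function (1.2). Lemma 5.1 does not use (C4), so it also applies with $\psi_0=0$. The term $Q_n$ cancels in the difference $L_n-L_n^0$. Integrating this difference along the great circle from $\alpha_0$ to $\alpha$ gives, uniformly on $\mathcal N$,
$$(M_n-M_n^0)(\alpha)-(M_n-M_n^0)(\alpha_0)\ge c|\delta|^2-O_p(n^{-1/2})|\delta|.\tag{7.5}$$

By (5.2), applied separately to the off-diagonal part and the centered diagonal,
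$$\varepsilon^TS\varepsilon-\sigma^2\operatorname{tr}S\prec h^{-1/2}.$$
To control the trace, apply the formula for the gradient of $y^T(\mathbf I-S)y/n$, and the identity (5.4), to each standard basis vector $y$ of $\mathbb R^n$. Summing shows that the gradient of $\operatorname{tr}S$ on the sphere is
$$2n(\mathbf I-\alpha\alpha^T)\sum_yT_\alpha(f_y)+2\sum_iZ_i\,(D-DS)_{ii}.$$
The first term has norm at most $Cn\sum_y\|f_y\|^2=C\operatorname{tr}S$. By (4.3), $|(D-DS)_{ii}|\le2(\kappa_iS_{ii})^{1/2}$, so the second term is $\prec(n\mu)^{-1/2}\le h^{-1}$. By (5.3), the gradient of $n^{-1}\operatorname{tr}S$ is thus uniformly $o_p(n^{-1/2})$. Hence
$$|M_n^0(\alpha)-M_n^0(\alpha_0)|\le O_p(n^{\gamma-1}h^{-1/2})+o_p(n^{-1/2})|\delta|.$$
Together with (7.5), the inequality $M_n(\alpha)\le M_n(\alpha_0)$ now implies
$$|\delta|^2\le O_p(n^{-1/2})|\delta|+O_p(n^{\gamma-1}h^{-1/2}).$$
Since $h^{-1/4}=\mu^{-1/16}$, this gives the stated bound. ∎

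## 8. Conclusion

Under (C1)–(C5) and for $\beta\neq0$, the efficiency theorem for the Lagrange version of the PLSE holds exactly when $n^{-4/3}\ll\mu_n\ll n^{-1/2}$. For the unnormalized sum of squares, this means a penalty between $n^{-1/3}$ and $n^{1/2}$ in order of magnitude, so a constant penalty lies well inside the range. As long as $\mu_n\gg n^{-8/5}$, all roots near $\alpha_0$ are asymptotically equivalent to the minimizer of the penalized criterion over that neighborhood. Below this level, the rate depends on which root is selected.

For the minimizer below $n^{-8/5}$ we have proved an upper bound, but not a matching lower bound. Our results also do not cover data-dependent penalties, penalties below the range (C5), heteroscedastic errors, or unbounded covariates such as the normal ones in the simulations of Groeneboom (2018).
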